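\documentclass[a4paper,reqno]{amsart}

\usepackage{enumerate}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\wc}{\rightharpoonup}
\newcommand{\F}[1]{\mathrm{Fix}(#1)}
\newcommand{\NE}{{\rm($\sharp$)}}
\newcommand{\MM}{{\rm(M)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title[A mean value iteration and Opial's condition]{A mean value iteration for weakly sequentially non-expansive mappings with totally disconnected fixed point sets, and the necessity of Opial's condition}
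\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{47H10, 47H09, 47J26, 46B20, 65J15}

\keywords{Fixed point iterations, weak convergence, Opial spaces, weak sequential non-expansiveness, simplicial pivoting}


\begin{abstract}
Wihler's weakly sequentially non-expansive mappings include all non-expansive mappings and, in finite dimensions, all continuous ones. The known convergence theorems for this class rely on hypotheses about the iterates themselves. We construct a mean value iteration that needs no such hypotheses. On a weakly compact convex subset of an Opial space, it converges weakly to a fixed point, from any starting point, for every weakly sequentially non-expansive self-map whose fixed point set is totally disconnected in the weak topology. We then prove that this result is sharp among all deterministic methods based on point evaluations. Even for mappings with a unique fixed point, weakly convergent methods exist on all weakly compact convex sets if and only if the space is an Opial space, and norm convergent methods exist if and only if it has the Schur property. Moreover, in infinite dimensions, no other homeomorphism type of compact metrizable fixed point set guarantees the existence of a convergent method.
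\end{abstract}

\maketitle

\section{Iterative methods in Opial spaces}\label{sc:intro}

We are concerned with the iterative solution of an equation $x=f(x)$, where $f:\M\to\M$ is a self-map of a subset $\M$ of a real Banach space $\X$. We write $\F{f}$ for the set of solutions and $d_\M$ for the diameter of~$\M$. Our assumption on the domain is the following.
\begin{enumerate}
\item[\MM] The set $\M$ is non-empty, convex, and weakly compact.
\end{enumerate}
In a reflexive space, this covers every non-empty bounded closed convex set. On the mapping, we impose a condition that was introduced by Wihler~\cite{Wihler}.
\begin{enumerate}
\item[\NE] The mapping $f$ is \emph{weakly sequentially non-expansive}: whenever $y_n\wc y$ in~$\M$,
\[
\liminf_{n\to\infty}\norm{f(y_n)-f(y)}\le\liminf_{n\to\infty}\norm{y_n-y}.
\]
\end{enumerate}
This condition holds for non-expansive mappings, for \emph{completely continuous} mappings (those that turn weakly convergent sequences into norm convergent ones), and for the sum of one mapping of each kind; cf.\ Browder's semicontractions~\cite{Browder}. Applying \NE{} to all subsequences of a norm convergent sequence shows that $f$ is continuous. (The discontinuous example in~\cite[\S1]{Wihler} tests the inequality only on particular sequences.) On a norm compact set, \NE{} is therefore equivalent to continuity.

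The basic question about this class is whether its fixed points can be obtained as limits of an iteration. The answer depends on three factors, which we discuss in turn.

\subsection*{I. The space}
We call $\X$ an \emph{Opial space} if $x_n\wc w$ implies that
\begin{equation}\label{eq:Opial}
\liminf_{n\to\infty}\norm{x_n-w}<\liminf_{n\to\infty}\norm{x_n-z}\qquad\forall z\neq w.
\end{equation}
Hilbert spaces and the spaces $\ell^p$, $1<p<\infty$, have this property, whereas $L^p(0,1)$ has it only for $p=2$; see~\cite{Opial}. Further examples are the spaces with the \emph{Schur property}, in which every weakly convergent sequence converges in norm.

In an Opial space, the modified successive iteration
\begin{equation}\label{eq:mod}
x_{n+1}=\tau x_n+(1-\tau)f(x_n),\qquad n\ge0,
\end{equation}
with $\tau\in(0,1)$, converges weakly for every non-expansive self-map of a set of type~\MM; see~\cite{Opial,Ishikawa,EO}. For reflexive Opial spaces, Wihler~\cite[Thms.~3.6 and~4.1]{Wihler} proved versions of this result under~\NE. They assume that $\lim_n\norm{x_n-z}$ exists for every $z\in\F{f}$. They also assume either \emph{asymptotic regularity},
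\begin{equation}\label{eq:ar}
\norm{x_{n+1}-x_n}\to0\qquad\text{as }n\to\infty,
\end{equation}
or a condition $(\flat)$ that prevents $f$ from expanding distances along approximate orbits. The latter also enters his existence theorem~\cite[Thm.~2.2]{Wihler}.

\subsection*{II. The iteration}
Without such additional hypotheses, the scheme~\eqref{eq:mod} fails even in the plane.

\begin{example}
On the closed unit disc in $\mathbb{C}$, let $f(z)=(2+\mathrm{i})z/\max\{1,\sqrt5\,|z|\}$. This mapping satisfies \NE, and $0$ is its only fixed point. For any $\tau\in[0,1)$, a step of~\eqref{eq:mod} multiplies the iterate by a non-zero number, whose modulus exceeds~$1$ near the origin. Hence the iteration diverges for every $x_0\ne0$.
\end{example}

Mann~\cite{Mann} proposed to average over all previous values of $f$, and he proved convergence for continuous self-maps of a compact interval with a unique fixed point. His scheme can also diverge in the plane~\cite{CM}. In finite dimensions, the obstacle is overcome by simplicial methods, which go back to Scarf~\cite{Scarf}. The closest to our work are Eaves' method with continuous mesh refinement~\cite{Eaves} and the variable dimension algorithm of van der Laan and Talman~\cite{LT}. Their convergence theory rests on norm compactness, which is not available under~\NE.

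To state negative results, we need a broad notion of iteration. An \emph{iterative method on $\M$} consists of arbitrary functions $\alpha_n:\M^n\to\M$ and $\beta_n:\M^n\to\X$, $n\ge0$, which are constants for $n=0$. Applied to $f$, it produces evaluation points $q_n$ and iterates $x_n$ by
\begin{equation}\label{eq:method}
q_n=\alpha_n\bigl(f(q_0),\dots,f(q_{n-1})\bigr),\qquad
x_n=\beta_n\bigl(f(q_0),\dots,f(q_{n-1})\bigr).
\end{equation}
Neither continuity nor computability is required. By repeating iterates, any deterministic scheme with finitely many evaluations of $f$ per step can be written in this form.

\subsection*{III. The fixed point set}
Topological properties of $\F{f}$ will always refer to the weak topology. A set is \emph{totally disconnected} if it has no connected subset with more than one point. Every finite or countable subset of $\X$ is of this kind, since a continuous functional maps connected sets onto intervals. The relevance of this notion comes from Ostrowski's observation~\cite{Ostrowski} that the accumulation points of a bounded, asymptotically regular sequence in $\mathbb{R}^d$ form a connected set.

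\subsection*{Goal of the paper}
We determine when \NE{} suffices for the existence of a convergent method. In \S\ref{sc:it} we construct a mean value iteration that can delete terms from the mean as well as add them. On a set of type \MM{} in an Opial space, it converges weakly for every self-map that satisfies \NE{} and has a totally disconnected fixed point set (Theorem~\ref{thm:main}). Reflexivity, condition $(\flat)$, and hypotheses on the iterates are not needed.

In \S\ref{sc:nec} we show that no method~\eqref{eq:method} can do without Opial's condition, that weak convergence can be improved to norm convergence only in Schur spaces, and that total disconnectedness is the exact topological requirement in infinite dimensions (Theorem~\ref{thm:neg}). In particular, Opial's condition is \emph{equivalent} to the existence of weakly convergent methods for this class on all sets of type \MM{} (Theorem~\ref{thm:char}). Finally, \S\ref{sc:mod} combines the new iteration with~\eqref{eq:mod}, so that non-expansive mappings are covered too. All results are qualitative: we obtain no rate of convergence, and we make no claim of computational efficiency.

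\section{A mean value iteration with pivoting}\label{sc:it}

\subsection{Chains and pivoting}\label{sc:chains}
We begin with a combinatorial path. It is the variable dimension procedure of~\cite{LT} on Freudenthal's triangulation~\cite{Freudenthal}, carried out in an orthant with infinitely many coordinates. We include the proof for completeness.

Let $J$ be a countable set, and let $\C$ be the set of all finitely supported vectors $c=(c_j)_{j\in J}$ of non-negative integers. We write $|c|=\sum_jc_j$ and denote the unit vectors by~$\e_j$. A \emph{chain} is a tuple $\sigma=(c^0,\dots,c^m)$ of \emph{vertices} in $\C$, with $m\ge0$, such that
\[
c^i=c^{i-1}+\e_{j_i},\qquad 1\le i\le m,
\]
where $j_1,\dots,j_m$ are distinct and $c^0$ vanishes outside $T(\sigma):=\{j_1,\dots,j_m\}$. The only chain with $m=0$ is~$(0)$. For $m\ge1$, \emph{pivoting on $c^i$} produces the chain
\begin{equation}\label{eq:pivot}
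\begin{aligned}
&(c^1,\dots,c^m,c^m+\e_{j_1})&&\text{if }i=0,\\
&(c^0,\dots,c^{i-1},c^{i-1}+\e_{j_{i+1}},c^{i+1},\dots,c^m)&&\text{if }0<i<m,\\
&(c^0-\e_{j_m},c^0,\dots,c^{m-1})&&\text{if }i=m\text{ and }c^0_{j_m}\ge1,\\
&(c^0,\dots,c^{m-1})&&\text{if }i=m\text{ and }c^0_{j_m}=0.
\end{aligned}
\end{equation}

Now let $L:\C\to J$ be any labelling. A chain $\sigma$ is \emph{complete} if each $j\in T(\sigma)$ is the label of one of its vertices. If $m\ge1$, a vertex is \emph{redundant} if the labels of the other $m$ vertices make up $T(\sigma)$. A complete chain has at most one vertex with a label $j\notin T(\sigma)$. If there is one, we define the \emph{extension}
\[
\sigma^+=(c^0,\dots,c^m,c^m+\e_j).
\]
The \emph{neighbours} of a complete chain are its extension, if defined, and the chains obtained by pivoting on a redundant vertex.

\begin{lemma}\label{lem:path}
Put $\sigma_0=(0)$ and $\sigma_1=\sigma_0^+$. For each $n\ge1$, the chain $\sigma_n$ has exactly one neighbour $\sigma_{n+1}\ne\sigma_{n-1}$. The chains $\sigma_0,\sigma_1,\dots$ are complete and pairwise distinct.
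\end{lemma}

\begin{proof}
We first show that a neighbour $\sigma'$ of a complete chain $\sigma$ is complete and has $\sigma$ as a neighbour. In the first three cases of~\eqref{eq:pivot}, we have $T(\sigma')=T(\sigma)$, and the retained vertices carry all of these labels. Thus $\sigma'$ is complete, its new vertex is redundant, and pivoting on that vertex restores~$\sigma$. In the fourth case, the labels of $\sigma'$ form the set $T(\sigma')\cup\{j_m\}$, so that $\sigma'$ is complete and its extension is~$\sigma$. Finally, $\sigma^+$ is complete, its last vertex is redundant, and the fourth rule leads back to~$\sigma$.

Next, let $\sigma$ be complete with $m\ge1$. If all of its labels lie in $T(\sigma)$, then exactly one label occurs twice, and there are two redundant vertices. Otherwise, there is one redundant vertex and an extension. In either case the two resulting neighbours differ, because pivoting removes precisely the chosen vertex and an extension removes none.

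The complete chains therefore form a graph in which $(0)$ has degree one and every other chain has degree two. The component of $(0)$ is an infinite path.
\end{proof}

We note that $\sigma_{n+1}$ is determined by $\sigma_{n-1}$, $\sigma_n$, and the labels on~$\sigma_n$. It shares a vertex with $\sigma_n$ and has at most one new vertex. Moreover, every element of $T(\sigma_{n+1})$ occurs as a label on~$\sigma_n$.

\subsection{Definition of the iteration}\label{sc:def}
Let $\M$ be bounded and convex, and let $f:\M\to\M$ be any mapping. We fix a starting point $x_0\in\M$ and a sequence of \emph{test points} $y_1,y_2,\ldots\in\M$.

The labels will record rounded distances to the test points. For $k\ge1$, we put $J_k=\{0,\dots,k^2\}^k$ and define
\[
\lambda_k:\M\to J_k,\qquad
\lambda_k(z)=\Bigl(\min\bigl\{\lfloor k\norm{z-y_i}\rfloor,\,k^2\bigr\}\Bigr)_{1\le i\le k}.
\]
For $k\ge d_\M$ the truncation has no effect, so that
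\begin{equation}\label{eq:round}
\lambda_k(z)=\lambda_k(z')\quad\Longrightarrow\quad
\bigl|\norm{z-y_i}-\norm{z'-y_i}\bigr|<1/k,\qquad 1\le i\le k.
\end{equation}
Let $J$ be the disjoint union of the sets $J_k$, and let $\nu_k$ be the number of elements of $J_1\cup\dots\cup J_k$. The \emph{level} of a vertex $c\in\C$ is
\[
k(c)=\max\bigl(\{1\}\cup\{k\ge1:\,k\nu_k\le|c|\}\bigr).
\]
It is a non-decreasing and unbounded function of~$|c|$.

Once a label $j$ has occurred, it will have a \emph{representative} $p_j\in\M$. A vertex $c$ supported on such labels stands for the mean value
\begin{equation}\label{eq:mean}
\xi(c)=\frac{1}{1+|c|}\Bigl(x_0+\sum_{j}c_j\,p_j\Bigr)\in\M.
\end{equation}
Starting from $\sigma_0=(0)$, step $n=0,1,2,\dots$ of the iteration reads as follows.
\begin{enumerate}[(1)]
\item Let $c$ be the vertex of $\sigma_n$ that is not in $\sigma_{n-1}$. If there is none, or if $n=0$, let $c$ be the last vertex of~$\sigma_n$. Put $x_n=\xi(c)$.
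\item Evaluate $f(x_n)$, and give $c$ the label $L(c)=j:=\lambda_{k(c)}(f(x_n))$. If $j$ has not occurred before, put $p_j=f(x_n)$.
\item Pass to the next chain $\sigma_{n+1}$ as in Lemma~\ref{lem:path}.
\end{enumerate}

This procedure is well defined. Indeed, $c$ is supported on $T(\sigma_n)$, whose elements have occurred as labels in earlier steps. Representatives never change, so a vertex that is visited again receives the same label. After~(2), all vertices of $\sigma_n$ are labelled, and Lemma~\ref{lem:path} applies to any extension of the current partial labelling to~$\C$. In particular, no chain occurs twice.

\begin{remark}
Each $x_n$ is a convex combination of $x_0,f(x_0),\dots,f(x_{n-1})$. Until the first repetition of a label, every step is an extension, and we obtain Mann's iterates
\[
x_n=\frac{x_0+f(x_0)+\dots+f(x_{n-1})}{n+1}.
\]
From then on, pivoting ensures that every representative in the mean resembles a value of $f$ at a point of the current chain.
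\end{remark}

We now make the last statement precise. No regularity of $f$ and no geometric property of $\X$ is involved.

\begin{proposition}\label{prop:key}
The sequence $\{x_n\}_n$ is asymptotically regular. The finite sets $S_n=\{\xi(c):\,c\text{ is a vertex of }\sigma_n\}$ satisfy
\begin{equation}\label{eq:small}
x_n\in S_n,\qquad\diam S_n\to0,
\end{equation}
and, for every $y$ in the norm closure of the set of test points,
\begin{equation}\label{eq:key}
\limsup_{n\to\infty}\Bigl(\norm{x_n-y}-\max_{v\in S_n}\norm{f(v)-y}\Bigr)\le0.
\end{equation}
\end{proposition}

\begin{proof}
Write $\sigma_n=(c^0,\dots,c^m)$ and $k=k(c^m)$, suppressing the dependence on~$n$. By completeness,
\[
T(\sigma_n)\subset J_1\cup\dots\cup J_k.
\]
Hence only finitely many chains can occur for which $|c^m|$ stays below a given bound. As no chain occurs twice, we obtain $|c^m|\to\infty$ and $k\to\infty$. For $k\ge2$, the same inclusion gives
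\[
m\le\nu_k\le|c^m|/k.
\]
Thus $|c^0|=|c^m|-m\to\infty$, and the lowest level $\kappa_n:=k(c^0)$ on $\sigma_n$ tends to infinity as well.

From~\eqref{eq:mean}, for $0\le i\le m$, we have
\[
\xi(c^m)-\xi(c^i)=\frac1{1+|c^m|}\sum_{l=i+1}^m\bigl(p_{j_l}-\xi(c^i)\bigr).
\]
For $k\ge2$, the norm of this vector is at most $d_\M/k$, which proves~\eqref{eq:small}. Since $S_n$ and $S_{n+1}$ intersect, \eqref{eq:ar} follows.

Fix a test point $y_i$, and let $n$ be so large that $\kappa_n\ge\max\{i,d_\M\}$. Each $j\in T(\sigma_n)$ is the label of a vertex $c$ of $\sigma_n$, and then
\[
\lambda_{k(c)}(p_j)=j=\lambda_{k(c)}\bigl(f(\xi(c))\bigr).
\]
As $k(c)\ge\kappa_n$, we infer from~\eqref{eq:round} that
\[
\norm{p_j-y_i}\le\max_{v\in S_n}\norm{f(v)-y_i}+1/\kappa_n.
\]
The point $x_n$ is a convex combination of these $p_j$ and of $x_0$, where $x_0$ has weight at most $1/(1+|c^0|)$. Consequently,
\[
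\norm{x_n-y_i}\le\max_{v\in S_n}\norm{f(v)-y_i}+\frac1{\kappa_n}+\frac{d_\M}{1+|c^0|}.
\]
This proves~\eqref{eq:key} for $y=y_i$. The expression in brackets in~\eqref{eq:key} is $2$-Lipschitz in~$y$, so the bound extends to the closure.
\end{proof}

\section{Weak convergence of the iteration}\label{sc:conv}

\subsection{Weak accumulation points}
For a sequence $\{x_n\}_n$, we denote by $\A$ the set of weak limits of its subsequences. Ostrowski's argument carries over to the weak topology.

\begin{lemma}\label{lem:conn}
If an asymptotically regular sequence lies in a weakly compact set, then $\A$ is non-empty, weakly compact, and weakly connected. If $\A=\{w\}$, then $x_n\wc w$.
\end{lemma}

\begin{proof}
Choose functionals $\chi_i\in\X^*$, $i\ge1$, of norm at most one that separate the points of the closed linear span of the sequence. On the weak closure of the sequence, which is weakly compact, the weak topology is induced by the metric
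\[
\rho(x,y)=\sum_{i\ge1}2^{-i}|\chi_i(x-y)|\le\norm{x-y}.
\]
This gives all assertions except connectedness. Suppose that $\A$ is the union of two non-empty compact sets $\A_1$ and $\A_2$ at $\rho$-distance $3\epsilon>0$. The numbers $\rho(x_n,\A_1)$ are infinitely often below $\epsilon$ and infinitely often above $2\epsilon$, and their increments tend to zero. Hence they lie in $[\epsilon,2\epsilon]$ infinitely often. This produces a point of $\A$ outside $\A_1\cup\A_2$, which is a contradiction.
\end{proof}

The next result shows that~\eqref{eq:key} can take the place of the usual requirement $\norm{x_n-f(x_n)}\to0$.

\begin{proposition}\label{prop:fix}
Let $\M$ be a set of type \MM{} in an Opial space, and let $f:\M\to\M$ satisfy~\NE. Suppose that points $x_n$ and finite sets $S_n\subset\M$ satisfy~\eqref{eq:small}, and that~\eqref{eq:key} holds for all $y\in\M$. Then $\A\subset\F{f}$.
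\end{proposition}

\begin{proof}
Let $x_{n_l}\wc w$, and choose $v_l\in S_{n_l}$ so as to maximize $\norm{f(v_l)-f(w)}$. By~\eqref{eq:small}, we have $\norm{v_l-x_{n_l}}\to0$, and thus $v_l\wc w$. We apply~\eqref{eq:key} with $y=f(w)$, and then~\NE, to obtain
\begin{align*}
\liminf_{l\to\infty}\norm{x_{n_l}-f(w)}
&\le\liminf_{l\to\infty}\norm{f(v_l)-f(w)}\\
&\le\liminf_{l\to\infty}\norm{v_l-w}
=\liminf_{l\to\infty}\norm{x_{n_l}-w}.
\end{align*}
In view of~\eqref{eq:Opial}, this forces $f(w)=w$.
\end{proof}

\subsection{Weak convergence to fixed points}
It remains to select the test points. We call them \emph{admissible} if their norm closure $\M_0$ is convex, contains $x_0$, and satisfies $f(\M_0)\subset\M_0$.

If a set $\M$ of type \MM{} is separable, then any dense sequence in $\M$ is admissible, independently of $f$. The iteration then evaluates $f$ only at its iterates, once per step.

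For arbitrary $\M$ of type \MM, we enumerate all finite expressions that can be built from $x_0$ by taking midpoints and applying $f$, listing each expression after its subexpressions. Their values form an admissible sequence whenever $f$ is continuous, and hence under~\NE. Each of these test points costs at most one evaluation of $f$, and each step needs only finitely many of them. In both cases, we obtain a method of the form~\eqref{eq:method}.

\begin{theorem}\label{thm:main}
Let $\M$ be a set of type \MM{} in an Opial space, and let $f:\M\to\M$ satisfy~\NE. For any $x_0\in\M$ and any admissible test points, the iteration of \S\ref{sc:def} is asymptotically regular, and its weak accumulation points form a non-empty, weakly compact, and weakly connected subset of $\F{f}$. If $\F{f}$ is totally disconnected, then the entire sequence converges weakly to a fixed point of~$f$.
\end{theorem}

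\begin{proof}
The set $\M_0$ is of type \MM. By induction, it contains all representatives and all sets~$S_n$. Proposition~\ref{prop:key} yields asymptotic regularity, as well as the hypotheses of Proposition~\ref{prop:fix} for the restriction of $f$ to~$\M_0$. Hence $\A\subset\F{f}$. By Lemma~\ref{lem:conn}, the set $\A$ is non-empty, weakly compact, and weakly connected. If $\F{f}$ is totally disconnected, then $\A$ is a singleton, and the same lemma gives weak convergence.
\end{proof}

\begin{remark}
We record two consequences of the proof.
\begin{enumerate}[(a)]
\item The existence of a fixed point is part of the conclusion. Thus $(\flat)$ can be omitted from~\cite[Thm.~2.2]{Wihler}.
\item Condition~\eqref{eq:Opial} was applied only to sequences in $\M$, for which it is automatic if $\M$ is norm compact. In every Banach space, the iteration therefore converges in norm for each continuous self-map of a compact convex set with a totally disconnected fixed point set. In finite dimensions, this is what one also obtains by following Eaves' path~\cite{Eaves}.
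\end{enumerate}
\end{remark}

\section{Necessity of the assumptions}\label{sc:nec}

We now show that the limitations of Theorem~\ref{thm:main} are shared by all methods~\eqref{eq:method}.

\begin{theorem}\label{thm:neg}
In each of the following cases, the unit ball of the Banach space $\X$ contains a separable set $\K$ of type \MM{} such that, for every separable set $\M\supset\K$ and every iterative method on $\M$, there is a mapping $f:\M\to\K$ that satisfies \NE{} and has the stated property.
\begin{enumerate}[\rm(a)]
\item If $\X$ is not an Opial space: $f$ has exactly one fixed point, and the iterates do not converge weakly to it.
\item If $\X$ lacks the Schur property: $f$ has exactly one fixed point, and the iterates do not converge to it in norm.
\item If $\X$ is infinite-dimensional, and $F$ is a compact metric space that is not totally disconnected: $\F{f}$ is homeomorphic to $F$, and the iterates do not converge weakly to a fixed point.
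\end{enumerate}
\end{theorem}

We construct $f$ while the method is running. Adversary arguments of this kind are standard in the complexity theory of nonlinear equations~\cite{Sikorski}, and the device of leading a fixed point along a hidden path appears in~\cite{HPV}. Here we have to move the fixed point infinitely often, keep \NE{} in the limit, and prevent the method from ever evaluating $f$ at a fixed point.

The three cases share the following setting. Fix $u\in\X$ and $\ell\in\X^*$ with $\norm u=1/2$ and $\ell(u)=1$, and put $Px=x-\ell(x)u$. Let $\N\subset\ker\ell$ be a separable set of type \MM{} that contains $0$ and lies in the ball of radius~$1/2$. We define
\[
\K=[0,1]u+\N.
\]
Given a separable set $\M\supset\K$, let $\Y$ be the closed linear span of $P(\M)$. Suppose that $G_k:\Y\to\N$, for $k\in\{1,2,\dots\}\cup\{\infty\}$, are completely continuous mappings such that
\begin{equation}\label{eq:G}
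\limsup_{j\to\infty}\bigl(\norm{G_{m_j}(y_j)-G_\infty(y)}-\norm{y_j-y}\bigr)\le0
\end{equation}
whenever $y_j\wc y$ in $\Y$ and the integers $m_j$ tend to infinity.

\begin{lemma}\label{lem:adv}
Fix an iterative method on $\M$, and equip $\X$ with either the weak or the norm topology. For each integer $k\ge1$, let $U_k$ be an open set containing $[0,1]u+\F{G_k}$. Then there are $s^*\in[0,1]$ and a mapping $f:\M\to\K$ satisfying \NE{} for which one of the following holds:
\begin{enumerate}[\rm(i)]
\item $\F{f}=s^*u+\F{G_k}$ for some finite $k$, and the iterates do not converge to a fixed point;
\item $\F{f}=s^*u+\F{G_\infty}$, and there are $n_1<n_2<\cdots$ with $x_{n_k}\in U_k$ for all~$k$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: A family of mappings.} Let $\kk=(k_n)_{n\ge0}$ be a non-decreasing sequence of positive integers, with limit $k_\infty\le\infty$. Let $I_0=[1/4,3/4]$, and let each $I_{n+1}$ be the second or the fourth of the five equal closed parts of~$I_n$. These intervals have a single common point $s^*$, which is interior to all of them.

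Let $\omega_n$ be the continuous function on $\mathbb{R}$ that equals $1$ to the left of $I_n$, equals $0$ on $I_{n+1}$, equals $-1$ to the right of $I_n$, and is affine on the two remaining intervals. Put
\[
\psi(s)=\min\{\max\{s,0\},1\}+\sum_{n\ge0}2^{-n-3}\omega_n(s).
\]
The series is continuous and has modulus at most $1/4$. It is positive for $s<s^*$, zero at $s^*$, and negative for $s>s^*$. Hence $\psi$ maps $\mathbb{R}$ into $[0,1]$, and $s^*$ is its only fixed point. Next, define
\[
H_s=\begin{cases}
G_{k_0}&\text{if }s\notin I_0,\\
|\omega_n(s)|\,G_{k_n}+(1-|\omega_n(s)|)\,G_{k_{n+1}}&\text{if }s\in I_n\setminus I_{n+1},\\
G_{k_\infty}&\text{if }s=s^*,
\end{cases}
\]
and
\begin{equation}\label{eq:f}
f(x)=\psi(\ell(x))\,u+H_{\ell(x)}(Px),\qquad x\in\M.
\end{equation}
Then $f(\M)\subset\K$. Applying $\ell$ and $P$ to the equation $x=f(x)$ shows that
\[
\F{f}=s^*u+\F{G_{k_\infty}}.
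\]

\emph{Step 2: Verification of \NE.} Let $z_j\wc z$ in $\M$. Then $s_j:=\ell(z_j)\to s:=\ell(z)$ and $Pz_j\wc Pz$. Furthermore,
\[
\norm{z_j-z}-\norm{Pz_j-Pz}\to0.
\]
Suppose first that $s\ne s^*$ or $k_\infty<\infty$. For $s'$ near $s$, the mapping $H_{s'}$ is then a combination of finitely many fixed mappings $G_k$, with coefficients that are continuous in~$s'$. Hence $f(z_j)\to f(z)$ in norm.

In the remaining case, $H_{s_j}$ is either $G_\infty$ or a convex combination of two mappings $G_k$ whose indices tend to infinity with~$j$. By the complete continuity of $G_\infty$, the convexity of the norm, and~\eqref{eq:G}, we obtain
\[
\limsup_{j\to\infty}\bigl(\norm{f(z_j)-f(z)}-\norm{z_j-z}\bigr)\le0.
\]
This implies~\NE.

\emph{Step 3: Choice of the intervals.} If $\ell(x)\notin I_n$, then $f(x)$ depends only on $I_0,\dots,I_n$ and $k_0,\dots,k_n$. For the second term in~\eqref{eq:f}, this is clear. For the first, note that all $\omega_m(\ell(x))$ with $m\ge n$ are equal to $1$ or to $-1$, according to the side of $I_n$ on which $\ell(x)$ lies.

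Given $\kk$, we can therefore choose the intervals recursively. Suppose that $I_n$ contains none of $\ell(q_0),\dots,\ell(q_{n-1})$. Then $f(q_0),\dots,f(q_{n-1})$ are already determined, and so are $q_n$ and~$x_n$. We let $I_{n+1}$ be the second part of $I_n$ unless that part contains $\ell(q_n)$, in which case we take the fourth. This defines a mapping $f_\kk$ for each $\kk$, and the corresponding iterate $x_n$ depends only on $k_0,\dots,k_n$.

\emph{Step 4: Choice of $\kk$.} If the iterates fail to converge to a fixed point of $f_\kk$ for some eventually constant $\kk$, then~(i) holds. Assume that this never happens. For $\kk=(1,1,\dots)$, there is an $n_1$ with $x_{n_1}\in U_1$. We change all $k_n$ with $n>n_1$ to~$2$. This does not affect $x_{n_1}$, and for the new sequence there is an $n_2>n_1$ with $x_{n_2}\in U_2$. Continuing in this way, we obtain a sequence $\kk$ with $k_\infty=\infty$ for which~(ii) holds.
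\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
\emph{Cases} (a) \emph{and} (b). In both cases $\X$ is infinite-dimensional, and there is a sequence $v_k\wc w$ with
\begin{equation}\label{eq:bad}
0<\lim_{k\to\infty}\norm{v_k}\le\lim_{k\to\infty}\norm{v_k-w}.
\end{equation}
In case~(a), we take a sequence that violates~\eqref{eq:Opial}, translate it so that $z=0$, and pass to a suitable subsequence; here $w\neq0$. In case~(b), we take a normalized weakly null sequence and $w=0$.

Choose $u$ and $\ell$ as above with $\ell(w)=0$. Since $\norm{Pv_k-v_k}\to0$, we may assume that $v_k\in\ker\ell$. After rescaling, we also have $\norm{v_k}\le1/2$. Let $\N$ be the closed convex hull of $\{0,w,v_1,v_2,\dots\}$, which is weakly compact by Krein's theorem.

Given $\M$, we choose functionals $\chi_i$ and $\phi_k$ in the unit ball of $\X^*$ such that the $\chi_i$ separate the points of $\Y$, and $\phi_k(v_k-w)=\norm{v_k-w}$. Define
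\begin{align*}
\pi_k(y)&=\max\{|\phi_k(y)|,|\chi_1(y)|,\dots,|\chi_k(y)|\},\\
\theta_k(y)&=\max_{0\le r\le1}\Bigl(\min\{1,r+1/k\}\cdot\max\{0,\,1-k\,\pi_k(y-rv_k)\}\Bigr),
\end{align*}
and put
\[
G_k(y)=\theta_k(y)v_k,\qquad G_\infty=0.
\]
The function $\theta_k$ takes values in $[0,1]$ and is Lipschitz with respect to the seminorm~$\pi_k$. Hence $G_k:\Y\to\N$ is completely continuous. A fixed point of $G_k$ has the form $rv_k$ with
\[
r=\theta_k(rv_k)\ge\min\{1,r+1/k\},
\]
which forces $r=1$. As $\theta_k(v_k)=1$, we get $\F{G_k}=\{v_k\}$.

To prove~\eqref{eq:G}, let $y_j\wc y$ and $m=m_j\to\infty$. Indices with $\theta_m(y_j)=0$ can be ignored. For the others, there are $r_j\in[0,1]$ with
\[
\pi_m(y_j-r_jv_m)<1/m,\qquad\theta_m(y_j)\le r_j+1/m.
\]
It suffices to consider subsequences along which $r_j$ converges, say to~$r$. Then $\chi_i(y-rw)=0$ for every $i$, so that $y=rw$. It follows that
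\[
\norm{y_j-y}\ge\phi_m(y_j-rw)=r\norm{v_m-w}+o(1),
\]
whereas $\norm{G_m(y_j)}\le r\norm{v_m}+o(1)$. Thus~\eqref{eq:bad} implies~\eqref{eq:G}.

We apply Lemma~\ref{lem:adv}. The resulting mapping has exactly one fixed point. Under alternative~(i) there is nothing left to prove, and under alternative~(ii) the fixed point is~$s^*u$.

In case~(a), we choose $\phi\in\X^*$ with $\phi(u)=0$ and $\phi(w)=1$, and use the weakly open sets
\[
U_k=\{x:\,|\phi(x-v_k)|<1/k\}.
\]
Then~(ii) gives $\phi(x_{n_k})\to1$, which excludes $x_n\wc s^*u$. In case~(b), we use the norm open sets
\[
U_k=\{x:\,\norm{Px-v_k}<1/k\}.
\]
Then~(ii) gives $\lim_k\norm{Px_{n_k}}>0$, which excludes $x_n\to s^*u$.

\emph{Case} (c). Choose a normalized basic sequence $\{z_i\}_{i\ge1}$ in $\ker\ell$, and let
\[
\N=\Bigl\{\sum_{i\ge1}t_iz_i:\,|t_i|\le2^{-i-1}\Bigr\}.
\]
This set is norm compact and homeomorphic to the Hilbert cube, so we may assume that $F\subset\N$. Extending the coordinate functionals to $\X$ and truncating their values to $[-2^{-i-1},2^{-i-1}]$ yields a completely continuous retraction $R:\X\to\N$.

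Let $a\neq b$ belong to a connected subset of $F$. On $\N$, which has diameter at most~$1$, we define
\[
\delta(y)=\dist(y,F),\qquad g_\infty(y)=y+\delta(y)(a-y).
\]
Then $g_\infty$ maps $\N$ into itself, and $\F{g_\infty}=F$.

Put $b_k=a$ for odd $k$ and $b_k=b$ for even~$k$. By connectedness, $a$ and $b_k$ are linked by finitely many points of $F$ with consecutive distances below~$1/k$. Hence there is a polygonal path $\gamma_k:[0,1]\to\N$ from $a$ to $b_k$ on which $\delta<1/k$. Choose a continuous function $\vartheta_k:\N\to[0,1]$ that equals $1$ on this path and vanishes where $\delta\ge1/k$. The mapping $h_k=\gamma_k\circ\vartheta_k$ takes its values on the path and sends the path to~$b_k$. Its only fixed point is therefore $b_k$, and it equals $a$ where $\delta\ge1/k$.

The set $F_k=b_k+(F-b_k)/k\subset\N$ is homeomorphic to $F$, contains $b_k$, and lies within distance $1/k$ of~$b_k$. The function
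\[
\delta_k=\min\bigl\{\max\{\delta,1/k\},\,\dist(\cdot,F_k)\bigr\}
\]
thus takes values in $[0,1]$, vanishes exactly on $F_k$, and satisfies $|\delta_k-\delta|\le1/k$. For
\[
g_k(y)=y+\delta_k(y)\bigl(h_k(y)-y\bigr),
\]
we obtain $g_k(\N)\subset\N$ and $\F{g_k}=F_k$, as well as
\[
\norm{g_k(y)-g_\infty(y)}\le|\delta_k(y)-\delta(y)|+\delta(y)\norm{h_k(y)-a}\le2/k.
\]
The mappings $G_k=g_k\circ R$, $k\le\infty$, are completely continuous and have the same fixed points as the~$g_k$. They satisfy~\eqref{eq:G} by uniform convergence.

Finally, choose $\phi\in\X^*$ of norm one with $\phi(u)=0$ and $\phi(a)\neq\phi(b)$. We apply Lemma~\ref{lem:adv} with the weakly open sets
\[
U_k=\{x:\,|\phi(x-b_k)|<2/k\}.
\]
Under either alternative, $\F{f}$ is homeomorphic to~$F$. Alternative~(i) is the assertion. Under~(ii), we have $\phi(x_{n_k})-\phi(b_k)\to0$, so that $\phi(x_n)$ diverges.
\end{proof}

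Together, the last two theorems characterize the Opial and Schur properties.

\begin{theorem}\label{thm:char}
For a Banach space $\X$, the following are equivalent.
\begin{enumerate}[\rm(i)]
\item $\X$ is an Opial space.
\item On every set of type \MM{} in $\X$, there is an iterative method that converges weakly to a fixed point for each self-map that satisfies \NE{} and has a totally disconnected fixed point set.
\item On every set of type \MM{} in $\X$, there is an iterative method that converges weakly to the fixed point for each self-map that satisfies \NE{} and has exactly one fixed point.
\end{enumerate}
If weak convergence is replaced by norm convergence, then each of {\rm(ii)} and {\rm(iii)} is equivalent to the Schur property.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:main} shows that (i) implies (ii), and (iii) is a special case of~(ii). Theorem~\ref{thm:neg}~(a), with $\M=\K$, shows that (iii) implies~(i). A space with the Schur property is an Opial space, and there the convergence in~(ii) holds in norm. In any other space, Theorem~\ref{thm:neg}~(b) excludes the norm version of~(iii).
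\end{proof}

\begin{example}
In a separable reflexive space, we may take $\M$ to be the closed unit ball in both Theorems~\ref{thm:main} and~\ref{thm:neg}. Let $1<p<\infty$, and consider the self-maps of the ball that satisfy \NE{} and have a unique fixed point. In $\ell^p$, a single method finds all of these fixed points as weak limits, and no method finds all of them as norm limits. In $L^p(0,1)$ with $p\neq2$, no method finds all of them even as weak limits. For $p=2$, the failure of norm convergence separates \NE{} from non-expansiveness, under which Halpern's iteration converges in norm~\cite{Halpern}.
\end{example}

\section{Application to modified successive iterations}\label{sc:mod}

A non-expansive mapping may have a whole segment of fixed points, so Theorem~\ref{thm:main} does not contain the classical result on~\eqref{eq:mod}. Both situations are covered if we use the new iteration as a safeguard. Fix $\tau\in(0,1)$, and run~\eqref{eq:mod} for as long as
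\begin{equation}\label{eq:test}
\norm{f(x_n)-f(x_{n-1})}\le\norm{x_n-x_{n-1}}.
\end{equation}
At the first violation of~\eqref{eq:test}, switch permanently to the iteration of \S\ref{sc:def}, with the current iterate as starting point and with admissible test points.

\begin{theorem}\label{thm:hybrid}
Let $\M$ be a set of type \MM{} in an Opial space. Suppose that $f:\M\to\M$ is non-expansive, or that it satisfies \NE{} and has a totally disconnected fixed point set. Then, for every $x_0\in\M$, the safeguarded iteration converges weakly to a fixed point of~$f$.
\end{theorem}

\begin{proof}
If the switch occurs, then $f$ is not non-expansive, and Theorem~\ref{thm:main} applies.

Otherwise, we use Ishikawa's lemma~\cite[Lem.~2]{Ishikawa} in the following form, which is contained in~\cite[Lem.~2.2]{Suzuki} and in~\cite[Lem.~4.2]{Wihler}: a bounded sequence that satisfies~\eqref{eq:mod} with $\tau\in(0,1)$, and~\eqref{eq:test} for all $n\ge1$, is asymptotically regular. Consequently,
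\[
\norm{f(x_n)-x_n}=\frac{\norm{x_{n+1}-x_n}}{1-\tau}\to0.
\]
Proposition~\ref{prop:fix}, with $S_n=\{x_n\}$, gives $\A\subset\F{f}$. By Lemma~\ref{lem:conn}, it remains to see that $\A$ has only one point. If $\F{f}$ is totally disconnected, this follows from the connectedness of~$\A$.

If $f$ is non-expansive, we use Opial's argument. For each $z\in\F{f}$, the sequence $\norm{x_n-z}$ decreases to a limit~$d(z)$. For two distinct points $w,w'\in\A$, condition~\eqref{eq:Opial} would give both $d(w)<d(w')$ and $d(w')<d(w)$, which is impossible.
\end{proof}

\end{document}
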